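\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{Defn}{Definition}[section]
\newtheorem{Lem}[Defn]{Lemma}
\newtheorem{Thm}[Defn]{Theorem}
\newtheorem{Prin}{Principle}
\renewcommand{\thePrin}{P\arabic{Prin}}

\newcommand{\defn}{\textbf}
\newcommand{\us}{\Rightarrow}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\ME}{\mathit{ME}}

\title{Non-Numeric Principles of Plausible Reasoning\\ that Force Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plausible reasoning uses statements of the form `if $a$ then usually $b$' without attaching a number to `usually'. We consider propositional logics that accept a finite set of such statements as premises and draw conclusions of the same form. Ten principles for these logics are stated, none of which mentions numbers, probabilities, or degrees of plausibility. We prove that a logic satisfies them if and only if, for some $t$ with $1/2<t\le 1$, it reads `usually' as `with conditional probability at least $t$' and concludes exactly what holds in the maximum entropy model of its premises, or everything if they have no model. Eight of the principles already imply that all the conclusions of a consistent set of premises hold in a single probability distribution, at a threshold $t\ge 1/2$ that depends only on the logic.
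\end{abstract}

\section{Introduction}

The statement `birds usually fly' says that something happens more often than not, but does not say how much more often. Billington \cite{B17,B26} calls reasoning with such unquantified statements \emph{plausible reasoning}. In \cite{B17} he lists principles that a logic for it ought to obey, in the hope that the list is comprehensive, and he constructs a logic that obeys them. He also observes that a logic might obey the whole list and still give wrong answers. He leaves correctness unformalised, since no stock of examples could establish it.

We pursue two questions that this raises. Can principles that mention no numbers guarantee that a logic's conclusions are correct, in the sense that one distribution bears them all out? And can such principles be so comprehensive that they determine the logic? We study propositional logics whose premises and conclusions are both \emph{rules} `if $a$ then usually $b$', and which accept their finitely many premises. For these logics the first answer is yes, and the second is yes up to one real parameter.

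More precisely, we state ten principles. Every logic that satisfies the first eight has a threshold $t\in[1/2,1]$, and all the conclusions it draws from consistent premises hold at that threshold in one distribution (Theorem~\ref{T:correct}). The logics that satisfy all ten are exactly the logics $\ME_t$, for $1/2<t\le1$, in which that distribution has maximum entropy among the models of the premises, and everything that holds in it is concluded (Theorem~\ref{T:main}). Among these, $\ME_1$ is classical logic, the others are non-monotonic and non-conjunctive, and Billington's 3-lottery is consistent exactly when $t\le 2/3$.

Earlier characterisations of maximum entropy \cite{SJ,PV,Cs} begin with numerical constraints and ask which solution should be selected. Here a logic is only a map from finite sets of rules to sets of rules. The probabilities, the threshold, and the entropy function all have to be derived.

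The way in is a property that Billington sets aside, namely that adding a lemma to the premises should change nothing. His objection is that a plausible conclusion must not be added as a fact. When conclusions are rules, a lemma can be added with the same status it was proved to have, and the objection no longer applies.

Section~\ref{S:notation} fixes notation and Section~\ref{S:principles} gives the principles. Earlier work is compared with them in Section~\ref{S:earlier}. The logics $\ME_t$ are defined in Section~\ref{S:ME} and applied to examples in Section~\ref{S:examples}. The theorems are stated and discussed in Section~\ref{S:properties}, and Section~\ref{S:conclusion} concludes. The appendices contain the proofs.

\section{Formulas, Rules, and Logics}\label{S:notation}

We use classical propositional logic with a countably infinite set of atoms, and we identify equivalent formulas. The letters $U$ and $V$ denote finite sets of atoms. A formula is \defn{over} $V$ iff it can be written using only atoms in $V$. The set of valuations of $V$ is $\Val(V)$, and its elements are called \defn{worlds}. So formulas over $V$ may be regarded as sets of worlds, and $\Val(\emptyset)$ has one element. The \defn{proportion} $|f|$ of a formula $f$ over $V$ is the fraction of worlds at which it is true; this does not depend on $V$. Two formulas are \defn{exclusive} iff their conjunction is unsatisfiable.

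\begin{Defn}
A \defn{rule} is a pair of formulas, written $a\us b$ and read `if $a$ then usually $b$'. Its \defn{examples} are $a\wedge b$ and its \defn{counter-examples} are $a\wedge\neg b$. The \defn{fact} $[f]$ is the rule $\neg f\us\bot$. A \defn{structure} is a finite set of rules. A rule or structure is over $V$ iff all its formulas are.
\end{Defn}

\begin{Defn}
A \defn{logic} is any function $C$ that assigns a set $C(K)$ of rules to each structure $K$. We write $K\vdash r$, and say $K$ \defn{proves} $r$, iff $r\in C(K)$. A formula $e$ is \defn{impossible} in $K$ iff $K\vdash e\us\bot$, and is \defn{possible} otherwise. $K$ is \defn{consistent} iff $\top$ is possible in $K$.
\end{Defn}

A structure holds general knowledge, while what is known about a particular case goes in the antecedent of a query. Thus $K\vdash a\us b$ says that $b$ is plausible in a case about which just $a$ is known.

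\section{Principles of Plausible Reasoning with Rules}\label{S:principles}

Each principle is required to hold for all the structures and formulas that it mentions.

\subsection{Classical Reasoning and Facts}

The first four principles adapt principles in \cite{B17}. What is always true is usually true. A rule is not harmed by gaining examples or losing counter-examples, which extends right weakening. A fact may be conjoined with a plausible conclusion. Finally we ask for a very small part of 2-consistency.

\begin{Prin}[Supraclassicality]\label{P1}
If $a\models b$ then $K\vdash a\us b$.
\end{Prin}

\begin{Prin}[Weakening]\label{P2}
If $K\vdash a\us b$, and $a\wedge b\models a'\wedge b'$, and $a'\wedge\neg b'\models a\wedge\neg b$, then $K\vdash a'\us b'$.
\end{Prin}

\begin{Prin}[Plausible Conjunction]\label{P3}
If $K\vdash[f]$ and $K\vdash a\us b$ then $K\vdash a\us b\wedge f$.
\end{Prin}

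\begin{Prin}[Consistency]\label{P4}
The empty structure does not prove both $\top\us f$ and $\top\us\neg f$.
\end{Prin}

\subsection{Cases}

The 7-lottery in \cite{B17} shows that reasoning by overlapping cases is unsound for `usually'. Exclusive cases cause no such trouble.

\begin{Prin}[Cases]\label{P5}
If $K\vdash a\wedge c\us b$ and $K\vdash a\wedge\neg c\us b$ then $K\vdash a\us b$.
\end{Prin}

\subsection{Lemmas and Definitions}

Premises should be accepted, and neither recording a conclusion nor introducing an abbreviation should alter what follows from them.

\begin{Prin}[Lemmas]\label{P6}
(a) $K\subseteq C(K)$. (b) If $K'$ is a structure and $K\subseteq K'\subseteq C(K)$ then $C(K')=C(K)$.
\end{Prin}

\begin{Prin}[Definitions]\label{P7}
If $K$, the rule $r$, and the formula $f$ are over $V$, and $d$ is an atom outside $V$, then $K\vdash r$ iff $K\cup\{[d\leftrightarrow f]\}\vdash r$.
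\end{Prin}

\subsection{Irrelevance}

If birds usually fly, and nothing in our knowledge links colour to birds or to flying, then we conclude that red birds usually fly.

\begin{Prin}[Irrelevance]\label{P8}
Let $V_1$ and $V_2$ be disjoint. Suppose $K_1$, $a$, and $b$ are over $V_1$, that $K_2$ and $e$ are over $V_2$, and that $e$ is possible in $K_2$. Then $K_1\vdash a\us b$ iff $K_1\cup K_2\vdash a\wedge e\us b$.
\end{Prin}

A logic is \defn{basic} iff it satisfies \ref{P1} to \ref{P8}.

\subsection{Limits on Caution}

The last two principles stop a logic from withholding too many conclusions. Something that is usually true must be usually true in at least one of two exhaustive cases.

\begin{Prin}[Converse Cases]\label{P9}
If $K\vdash a\us b$ then $K\vdash a\wedge c\us b$ or $K\vdash a\wedge\neg c\us b$.
\end{Prin}

Now suppose a rule becomes provable as soon as any unrelated possibility, however remote, is counted in its favour. Then it falls short by nothing, and should itself be provable.

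\begin{Prin}[Negligibility]\label{P10}
Let $K$, $a$, and $b$ be over $V$. If $K\vdash a\vee e\us b\vee e$ for every satisfiable formula $e$ over atoms outside $V$, then $K\vdash a\us b$.
\end{Prin}

\section{Some Related Logics and Characterisations}\label{S:earlier}

Most of the principles have been proposed before in some form. \ref{P1}, \ref{P2}, \ref{P3}, and \ref{P5} hold in the system O of Hawthorne and Makinson \cite{HM}, and \ref{P9} is the negation rationality of their system Q. \ref{P6} is cumulativity \cite{KLM}, applied to rules rather than formulas. \ref{P7} is a version of Van Horn's requirement R2 \cite{VH}. \ref{P8} is a version of the syntax splitting postulate of Kern-Isberner, Beierle, and Brewka \cite{KBB}. \ref{P10} is an Archimedean condition of the kind familiar from qualitative probability.

Billington's Propositional Plausible Logic (PPL) \cite{B17} proves formulas rather than rules, and it may override a premise, so it is not a logic in our sense. It also differs in substance. PPL proves only tautologies from no premises. By Theorem~\ref{T:correct}, a basic logic in which the 3-lottery is consistent proves $\top\us f$ from no premises whenever $|f|>2/3$.

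Several results suggest that finitely many non-numeric principles cannot capture probability. Paris and Simmonds \cite{PS} show that no finite set of Horn rules is complete for probabilistic consequence. Ibeling, Icard, Mierzewski, and Moss\'e \cite{IIMM} prove that the logic of comparative probability is not finitely axiomatisable, and Moss and Pedersen \cite{MP} do the same for strict majority. Those results concern conditions on a single relation, whereas \ref{P6} to \ref{P8} compare the conclusions of different structures. Our use of new atoms to make room for sums resembles the polarisation of Kraft, Pratt, and Seidenberg \cite{KPS}. That lotteries can locate a threshold is an idea of Hawthorne and Bovens \cite{HB}.

The closest non-numeric characterisation is that of Van Horn \cite{VH}. He shows that invariance under definitions and irrelevant information, with two further requirements, makes the plausibility of $b$ given $a$ order-isomorphic to $|a\wedge b|/|a|$. His premises are classical formulas, and he leaves aside premises that express only tendencies. Lemmas~\ref{L:rename} and \ref{L:profile} adapt his method. The remaining work is needed because our premises are tendencies.

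Maximum entropy has been characterised by Shore and Johnson \cite{SJ}, Paris and Vencovsk\'a \cite{PV}, Csisz\'ar \cite{Cs}, and Kern-Isberner \cite{KI}, and recently by Tr\'esor, van de Laar, and de Vries \cite{TLV}. All of these take numerical inputs and outputs as given. The obstinacy, renaming, and irrelevance principles of \cite{PV} are numerical relatives of \ref{P6}, \ref{P7}, and \ref{P8}. Our way of reaching entropy, by rearranging the worlds of many independent copies of a structure, follows the idea behind the theorem that completely passive states are thermal \cite{PW,Le}.

Maximum entropy was applied to defaults by Goldszmidt, Morris, and Pearl \cite{GMP}, with probabilities tending to $1$, which makes the conclusions closed under conjunction. For conjunctive default reasoning, Weydert's exceptional inheritance paradox \cite{We} shows that inheritance conflicts with independence from the way the premises are presented; see \cite{HBMS} for a recent study of such independence. Theorem~\ref{T:main} says what such requirements lead to when conjunction is not assumed.

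\section{The Maximum Entropy Logics}\label{S:ME}

A \defn{probability function} is a finitely additive probability on the set of all formulas. We regard a distribution on $\Val(V)$ as a probability function by treating the atoms outside $V$ as independent fair coins. Let $0<t\le1$. We say $p$ \defn{satisfies} $a\us b$ \defn{at} $t$ iff
\[
p(a\wedge b)\ge t\,p(a).
\]
So $p$ satisfies $[f]$ iff $p(f)=1$. If $K$ is over $V$ then a \defn{$t$-model} of $K$ is a distribution on $\Val(V)$ that satisfies every rule of $K$ at $t$. The \defn{margin} of a rule $r$ over $V$ is the function $m_r$ on worlds that is $1-t$ on its examples, $-t$ on its counter-examples, and $0$ elsewhere. Writing $p\cdot g$ for the expectation of $g$, we see that $p$ satisfies $r$ iff $p\cdot m_r\ge0$.

The \defn{entropy} of $p$ is $H(p)=-\sum_w p(w)\ln p(w)$. Suppose $K$ has a $t$-model, and let $S$ be the set of worlds that have positive probability in some $t$-model. We use the following standard facts. E2 is the Karush--Kuhn--Tucker condition for linear constraints, and E3 and E4 can be found in \cite{CT}.
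\begin{enumerate}
\item[E1)] $K$ has a unique $t$-model $p^*_K$ of maximum entropy, and its support is $S$.
\item[E2)] A $t$-model $p$ is $p^*_K$ iff on $S$ it is proportional to $\exp(\sum_r\lambda_r m_r)$, where each $\lambda_r\ge0$ and the sum is over the rules $r\in K$ with $p\cdot m_r=0$.
\item[E3)] The entropy of a distribution on a product of two finite sets is at most the sum of the entropies of its marginals, with equality iff it is their product.
\item[E4)] Sequences of length $n$ from a $k$-element set have at most $(n+1)^k$ different empirical distributions. If $q$ is one of these then the number of sequences that have it lies between $(n+1)^{-k}\exp(nH(q))$ and $\exp(nH(q))$.
\end{enumerate}
By E3, the probability function $p^*_K$ does not depend on the choice of $V$.

\begin{Defn}
If $K$ has a $t$-model then $\ME_t(K)$ is the set of rules that $p^*_K$ satisfies at $t$. Otherwise $\ME_t(K)$ is the set of all rules.
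\end{Defn}

One of our theorems needs the premises to be satisfiable with something to spare.

\begin{Defn}
$K$ is \defn{regular at} $t$ iff it has a $t$-model and, for each rule $a\us b$ in $K$, either some $t$-model has $p(a\wedge b)>t\,p(a)$ or every $t$-model has $p(a)=0$.
\end{Defn}

If a rule $a\us b$ violates this condition at $t$, and $t'>t$, then every $t'$-model has $p(a)=0$. So each rule violates it for at most one $t$. Hence $K$ is regular at all but at most $|K|$ of the values of $t$ at which it has a model.

\section{Examples}\label{S:examples}

Throughout this section $1/2<t<1$.

\subsection{The Lotteries}

The \defn{3-lottery} consists of the fact that exactly one of the atoms $s_1,s_2,s_3$ is true, together with the three rules $\top\us\neg s_i$. It has a $t$-model iff $t\le2/3$, and then each $s_i$ gets probability $1/3$ in the maximum entropy model. So $\neg s_1$, $\neg s_2$, and $s_1\vee s_2$ are all usually true, but $\neg s_1\wedge\neg s_2$ is not. For the same values of $t$, the fact that exactly one of four atoms is true makes each disjunction of three of them usually true. It makes neither $s_1\vee s_2$ nor its negation usually true. These are the answers required in \cite{B17}.

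\subsection{A Single Rule}

Let $K=\{a\us b\}$, where $a$ and $b$ are distinct atoms, and let $\rho=t/(1-t)$. By E2 the worlds $a\wedge b$ and $a\wedge\neg b$ have weights $\rho^{1-t}$ and $\rho^{-t}$, and the other two have weight $1$. For any other atom $c$ the rule $a\wedge c\us b$ is provable. The odds on $\neg a$ given $\neg b$ are $\rho^t<\rho$, so the contrapositive $\neg b\us\neg a$ is not.

\subsection{Two Reasons for One Conclusion}\label{S:two}

Let $K=\{a_1\us b,\ a_2\us b\}$, with three distinct atoms. By symmetry the two multipliers in E2 have a common value $\lambda$. It is positive because the uniform distribution is not a model, so both rules hold with equality. The odds on $b$ are $\exp(2\lambda)$ given $a_1\wedge a_2$, and $\exp(\lambda)$ given $a_1\wedge\neg a_2$. Given $a_1$ they are $\rho$, and hence $\exp(\lambda)<\rho<\exp(2\lambda)$. So $a_1\wedge a_2\us b$ is provable and $a_1\wedge\neg a_2\us b$ is not. PPL would conclude $b$ in both cases.

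\section{Properties of the Logics that Satisfy the Principles}\label{S:properties}

The number that the principles conceal can be read off from what a logic proves from no premises. The \defn{threshold} of a basic logic is
\[
t=\inf\{\,|f| : \emptyset\vdash\top\us f\,\}.
\]

\begin{Thm}[Correctness]\label{T:correct}
Suppose $C$ is a basic logic with threshold $t$.
\begin{enumerate}
\item[1)] $1/2\le t\le1$, and $\emptyset\vdash\top\us f$ whenever $|f|>t$.
\item[2)] For each consistent $K$, some probability function satisfies all of $C(K)$ at $t$.
\item[3)] Part (2) fails if $t$ is replaced by any larger number.
\end{enumerate}
\end{Thm}

So, however many conclusions a basic logic draws from consistent premises, no counting argument can refute them. The next result identifies the distribution when \ref{P9} is added.

\begin{Thm}[Maximum Entropy up to Ties]\label{T:ties}
Suppose $C$ satisfies \ref{P1} to \ref{P9}, its threshold $t$ is less than $1$, and $K$ is regular at $t$.
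\begin{enumerate}
\item[1)] If $p^*_K(a)=0$ or $p^*_K(a\wedge b)>t\,p^*_K(a)$ then $K\vdash a\us b$.
\item[2)] If $p^*_K(a\wedge b)<t\,p^*_K(a)$ then $K\nvdash a\us b$.
\end{enumerate}
\end{Thm}

This uses no continuity principle. Adding \ref{P10} settles the ties and removes both restrictions, which gives our main result.

\begin{Thm}[Characterisation]\label{T:main}
A logic satisfies \ref{P1} to \ref{P10} iff it is $\ME_t$ for some $t$ with $1/2<t\le1$. This $t$ is its threshold.
\end{Thm}

In particular the principles decide which structures are consistent, although the only structure whose consistency \ref{P4} asserts is the empty one.

Several of Billington's other principles now become statements about $t$. Call $f$ \defn{plausible} in $K$ iff $K\vdash\top\us f$. A logic is \defn{conjunctive} iff the plausible formulas of each structure are closed under conjunction. It is \defn{monotonic} iff $K\subseteq K'$ implies $C(K)\subseteq C(K')$.

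\begin{Thm}[The Range of the Threshold]\label{T:range}
Suppose $C$ satisfies \ref{P1} to \ref{P10} and has threshold $t$.
\begin{enumerate}
\item[1)] Any two plausible formulas of a consistent structure are satisfiable together with its facts.
\item[2)] $t<1$ iff $C$ is not monotonic iff $C$ is not conjunctive.
\item[3)] $t\le2/3$ iff the 3-lottery is consistent iff some consistent structure has three plausible formulas that are jointly unsatisfiable.
\end{enumerate}
\end{Thm}

So adding the demand that the 3-lottery be consistent leaves exactly the logics $\ME_t$ with $1/2<t\le2/3$. Our last result shows that each of the last five principles is needed.

\begin{Thm}[Independence]\label{T:indep}
Theorem~\ref{T:main} fails if any one of \ref{P6}(b), \ref{P7}, \ref{P8}, \ref{P9}, or \ref{P10} is omitted. In Theorem~\ref{T:ties}, regularity cannot be weakened to having a $t$-model.
\end{Thm}

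\section{Conclusion}\label{S:conclusion}

For propositional logics that accept finitely many rules and conclude rules, ten non-numeric principles determine everything except a threshold. Such a logic may avoid numbers in its formulation, but if it satisfies the principles then its conclusions are those of maximum entropy. Anyone who rejects one of those conclusions at every threshold must therefore reject a principle. For instance, a non-monotonic logic that agrees with PPL in Subsection~\ref{S:two} cannot satisfy all ten.

Priorities, premises that may be overridden, and first-order languages have not been treated. Nor have we classified the basic logics, which by Theorem~\ref{T:indep} form a strictly larger class.

\appendix
\section*{The Appendices}

\section{Proof of Theorem \ref{T:correct}}

In this appendix $C$ is a basic logic. If $A$ and $B$ are exclusive then $A\rhd B$ denotes the rule $A\vee B\us A$. By \ref{P2}, a rule with examples $A$ and counter-examples $B$ is provable iff $A\rhd B$ is. Note that $e$ is impossible iff $\bot\rhd e$ is provable.

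\begin{Lem}\label{L:local}
Fix a structure $K$.
\begin{enumerate}
\item[1)] Let $A,B,A',B'$ be pairwise exclusive. If $A\rhd B$ and $A'\rhd B'$ are provable then so is $A\vee A'\rhd B\vee B'$. Under \ref{P9}, if the last rule is provable then so is one of the first two.
\item[2)] A formula that implies a finite disjunction of impossible formulas is impossible.
\item[3)] If $e$ is impossible, and two rules have the same examples and counter-examples outside $e$, then both or neither are provable. Hence a rule whose counter-examples are impossible is provable, and an inconsistent structure proves every rule.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Apply \ref{P5} or \ref{P9} with $a=A\vee B\vee A'\vee B'$, $b=A\vee A'$, and $c=A\vee B$.

(2) By \ref{P1}, $\bot$ is impossible. By \ref{P2} impossibility passes to stronger formulas, and by (1) to disjunctions of exclusive formulas. Finally, $e\vee e'=e\vee(e'\wedge\neg e)$.

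(3) Suppose $A\rhd B$ is provable. By \ref{P3} with $f=\neg e$, followed by \ref{P2}, so is $A\wedge\neg e\rhd B\wedge\neg e$. By (1), so is $A\wedge\neg e\rhd B\vee e$. Now \ref{P2} gives every rule that agrees with $A\rhd B$ outside $e$. For the last sentence, compare $A\rhd B$ with $A\rhd\bot$, which is provable by \ref{P1}, and use (2).
\end{proof}

A bijection $\tau:\Val(V)\to\Val(V')$ acts on formulas over $V$, and so on rules and structures over $V$. It need not come from a renaming of atoms.

\begin{Lem}\label{L:rename}
If $\tau$ is such a bijection, and $K$ and $r$ are over $V$, then $K\vdash r$ iff $\tau K\vdash\tau r$.
\end{Lem}

\begin{proof}
Any $\tau$ factors through the worlds of a set of atoms disjoint from $V\cup V'$. So we may suppose $V$ and $V'$ are disjoint. For $d\in V'$ let $f_d$ be the formula over $V$ that is true at $w$ iff $d$ is true at $\tau w$. Let $D=\{[d\leftrightarrow f_d]:d\in V'\}$, and define $D'$ in the same way from $\tau^{-1}$. In both $D$ and $D'$, the conjunction of the biconditionals is the formula $G$ that is true at just the worlds $(w,\tau w)$. By repeated use of \ref{P7},
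\[
K\vdash r \text{ iff } K\cup D\vdash r,\qquad \tau K\vdash\tau r\text{ iff }\tau K\cup D'\vdash\tau r .
\]
By \ref{P6}(a) and Lemma~\ref{L:local}(2), $\neg G$ is impossible in $K\cup D$, and $K\cup D$ proves each fact in $D'$. By Lemma~\ref{L:local}(3), $K\cup D$ proves a rule over $V$ iff it proves its image under $\tau$. In particular it proves each rule of $\tau K$. So by \ref{P6}(b), $K\cup D$ has the same conclusions as $K\cup D\cup\tau K\cup D'$. By symmetry so does $\tau K\cup D'$. Hence $K\cup D\vdash r$ iff $K\cup D\vdash\tau r$ iff $\tau K\cup D'\vdash\tau r$.
\end{proof}

\begin{Lem}\label{L:cons}\
\begin{enumerate}
\item[1)] Every satisfiable formula is possible in $\emptyset$.
\item[2)] Every finite set of conclusions of a consistent structure is consistent.
\item[3)] If $F$ is a satisfiable formula then $\{[F]\}$ is consistent.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) By \ref{P4} and Lemma~\ref{L:local}(3), $\emptyset$ is consistent. If a satisfiable formula over $V$ were impossible then some world of $V$ would be impossible. By Lemma~\ref{L:rename} every world would be, and so $\top$ would be.

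(2) Suppose $K'\subseteq C(K)$ and $K'$ is inconsistent. Then $K'$ proves every rule, so \ref{P6} gives $C(K)=C(K\cup K')=C(K')$. Thus $K$ is inconsistent.

(3) Take a world at which $F$ is true, and let $D$ specify it by one fact $[d\leftrightarrow\top]$ or $[d\leftrightarrow\bot]$ for each atom. By (1) and \ref{P7}, $D$ is consistent. By Lemma~\ref{L:local}(2), $D\vdash[F]$. Now use (2).
\end{proof}

From now on $K$ is over $V$ and $W=\Val(V)$. Let $A$ be a formula over $V\cup U$, where $U$ is disjoint from $V$. The \defn{profile} of $A$ is the function on $W$ whose value at $w$ is the fraction of $u\in\Val(U)$ such that $A$ is true at $(w,u)$. It does not depend on $U$. The profile of a rule is $(x,y)$, where $x$ and $y$ are the profiles of its examples and its counter-examples.

A \defn{pair} is any $(x,y)$ in which $x$ and $y$ are functions from $W$ to the non-negative rationals. A pair is the profile of a rule iff its values are dyadic and $x+y\le1$. The extra atoms $U$ of that rule can be chosen to avoid any given finite set. Every pair has a positive multiple that is a profile.

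\begin{Lem}\label{L:profile}
If the profiles of two rules are positive multiples of each other then $K$ proves both or neither.
\end{Lem}

\begin{proof}
Suppose first that the profiles are equal, and that both rules are over $V\cup U$. Some permutation of $W\times\Val(U)$ preserves the first coordinate and carries the examples and counter-examples of one rule onto those of the other. It fixes $K$, so Lemma~\ref{L:rename} and \ref{P2} apply.

Now let $e$ be a satisfiable formula over new atoms. Conjoining $e$ to the antecedent of a rule multiplies its profile by $|e|$. By Lemma~\ref{L:cons}(1) and \ref{P8} with $K_2=\emptyset$, this does not affect provability. If two non-zero profiles are proportional then their ratio is a rational $i/j$. They can be made equal by using formulas $e$ of proportions $j/2^k$ and $i/2^k$, for large $k$.
\end{proof}

So we may write $K\vdash(x,y)$ to mean that $K$ proves some, equivalently every, rule whose profile is a positive multiple of $(x,y)$. A non-negative rational function $z$ on $W$ is \defn{null} in $K$ iff $K\vdash(0,z)$. Thus $K$ is consistent iff the constant $1$ is not null. By Lemma~\ref{L:rename}, a copy of $K$ on other atoms proves the corresponding pairs.

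\begin{Lem}\label{L:cone}\
\begin{enumerate}
\item[1)] $K\vdash(x,0)$. If $K\vdash(x,y)$, and the pair $(x',y')$ has $x'\ge x$ and $y'\le y$, then $K\vdash(x',y')$.
\item[2)] A non-negative rational combination of provable pairs is provable. Under \ref{P9}, if the sum of two pairs is provable then so is one of them.
\item[3)] $z$ is null iff it vanishes at every possible world. Whether a pair is provable depends only on its values at possible worlds.
\item[4)] Let $K_1$ and $K_2$ be over disjoint sets $V_1$ and $V_2$, with $K_1$ consistent. Let $(x,y)$ be a pair on $\Val(V_1)$ and $z$ be a non-negative rational function on $\Val(V_2)$. If $K_1\vdash(x,y)$ then $K_1\cup K_2\vdash(zx,zy)$. The converse holds if $z$ is not null in $K_2$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1, 2) Scale all the functions concerned by a common factor, so that they are dyadic and their sum is at most $1$. For (1), realise them by nested formulas and use \ref{P1} and \ref{P2}. For (2), realise them by pairwise exclusive formulas and use Lemma~\ref{L:local}(1).

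(3) A world is impossible iff its indicator function is null, so the first claim follows from (1) and (2). Two pairs that agree at the possible worlds can be scaled together, and then realised by rules that agree outside the disjunction of the impossible worlds. Now use Lemma~\ref{L:local}(2,3).

(4) Suppose $z$ is not null. After scaling, $(x,y)$ is the profile of a rule $a\us b$ over $V_1\cup U_1$, and $z$ is the profile of a formula $e$ over $V_2\cup U_2$, where the four sets of atoms are disjoint. Then $e$ is possible in $K_2$, and $a\wedge e\us b$ has profile $(zx,zy)$ on $\Val(V_1\cup V_2)$. So \ref{P8} gives both directions.

Suppose instead that $K_2\vdash(0,z)$. The constant $1$ is not null in $K_1$. So the argument just given, with the two structures exchanged, shows that $K_1\cup K_2\vdash(0,z)$. By (3) and (1), $K_1\cup K_2\vdash(zx,zy)$.
\end{proof}

Say that a rational $\theta\in[0,1]$ \defn{suffices} iff $\emptyset\vdash(\theta,1-\theta)$, where $V=\emptyset$. The rule $\top\us f$ has profile $(|f|,1-|f|)$, so $\emptyset$ proves it iff $|f|$ suffices. By Lemma~\ref{L:cone}(1), $1$ suffices and the numbers that suffice are closed upwards. By \ref{P4} applied to an atom, $1/2$ does not suffice. Since the dyadic rationals are dense, the threshold $t$ lies in $[1/2,1]$, every $\theta>t$ suffices, and no $\theta<t$ does. This proves Theorem~\ref{T:correct}(1).

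The \defn{margin} of a pair is $m(x,y)=(1-t)x-ty=x-t(x+y)$. A distribution $p$ on $W$ satisfies a rule with profile $(x,y)$ at $t$ iff $p\cdot m(x,y)\ge0$.

\begin{Lem}\label{L:margin}\
\begin{enumerate}
\item[1)] If $m(x,y)$ is positive everywhere then $K\vdash(x,y)$.
\item[2)] If $K\vdash(x,y)$, and $m(x,y)$ is negative wherever $x+y>0$, then $x+y$ is null.
\item[3)] Let $X\subseteq W$ be non-empty. Suppose finitely many provable pairs vanish outside $X$, and no distribution on $X$ gives all their margins non-negative expectation. Then every world in $X$ is impossible.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $z=x+y$. We use Lemma~\ref{L:cone}(4) with $K_1=\emptyset$, $V_1=\emptyset$, and $K_2=K$.

(1) The least value $\theta$ of $x/z$ exceeds $t$, so it suffices. Hence $K\vdash(\theta z,(1-\theta)z)$, and Lemma~\ref{L:cone}(1) gives $K\vdash(x,y)$.

(2) We may suppose $z\ne0$. The greatest value $\theta$ of $x/z$ on the support of $z$ is less than $t$. By Lemma~\ref{L:cone}(1), $K\vdash(\theta z,(1-\theta)z)$. If $z$ were not null then $\theta$ would suffice.

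(3) By the minimax theorem, some non-negative combination of the margins is negative everywhere on $X$. Its coefficients may be taken to be rational. The same combination $(x,y)$ of the pairs is provable, and the support of $x+y$ is $X$. Now use (2) and Lemma~\ref{L:cone}(3).
\end{proof}

Let $N(K)$ be the set of distributions $p$ on $W$ such that $p\cdot m(x,y)\ge0$ whenever $K\vdash(x,y)$. These are the distributions that satisfy all of $C(K)$ at $t$. By \ref{P6}(a) they are $t$-models of $K$.

\begin{proof}[Proof of Theorem \ref{T:correct}(2,3)]
(2) Suppose $N(K)$ is empty. By compactness, finitely many of its defining inequalities have no common solution. By Lemma~\ref{L:margin}(3) with $X=W$, every world is impossible. So $K$ is inconsistent.

(3) No probability function satisfies $\top\us\top$ at a number greater than $1$. So let $t<k/2^n<t'\le1$. The empty structure proves $\top\us f$ for every set $f$ of $k$ worlds over $n$ fixed atoms. Under any probability function these formulas have average probability $k/2^n$, so one of them has probability less than $t'$.
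\end{proof}

\section{Proof of Theorem \ref{T:ties}}

In this appendix $C$ satisfies \ref{P1} to \ref{P9}, and $t<1$. Hence the margins of pairs are dense in $\mathbb{R}^W$.

\begin{Lem}\label{L:single}
If $K$ is consistent then $N(K)$ has exactly one element, $p_K$. Moreover $K\vdash(x,y)$ whenever $p_K\cdot m(x,y)>0$.
\end{Lem}

\begin{proof}
We have just seen that $N(K)$ is not empty. Take any $p\in N(K)$, and suppose $p\cdot m(x,y)>\delta>0$. Choose a pair $(x',y')$ whose margin is so close to $\delta-m(x,y)$ that $p\cdot m(x',y')<0$ and $m(x,y)+m(x',y')$ is positive everywhere. The sum of the two pairs is provable by Lemma~\ref{L:margin}(1). But $(x',y')$ is not provable, because $p\in N(K)$. So $K\vdash(x,y)$ by Lemma~\ref{L:cone}(2).

If $p'$ is any other distribution then, by density, some pair has $p\cdot m(x,y)>0>p'\cdot m(x,y)$. This pair is provable, so $p'\notin N(K)$.
\end{proof}

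\begin{Lem}\label{L:product}
If $K_1$ and $K_2$ are consistent and are over disjoint sets of atoms, then $K_1\cup K_2$ is consistent and $p_{K_1\cup K_2}$ is the product of $p_{K_1}$ and $p_{K_2}$.
\end{Lem}

\begin{proof}
The union is consistent by \ref{P8} with $e=\top$. Let $w_2$ be a world of the atoms of $K_2$ that has positive probability under $p_{K_1\cup K_2}$. Apply Lemma~\ref{L:cone}(4) with $z$ the indicator of $w_2$. It shows that the conditional distribution of the first coordinate given $w_2$ lies in $N(K_1)$, and so is $p_{K_1}$. Hence the coordinates are independent and the first marginal is $p_{K_1}$. By symmetry the second is $p_{K_2}$.
\end{proof}

The next lemma is where lemma addition is used to constrain $p_K$. If $K$ proves a rearranged copy of itself, then adding that copy makes the premises symmetric without changing the conclusions.

\begin{Lem}\label{L:symmetry}
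Let $K$ be consistent, and let $M$ be a symmetric stochastic matrix, indexed by $W$, with rational entries. Suppose $K\vdash(Mx,My)$ for the profile $(x,y)$ of each rule in $K$. Then $Mp_K=p_K$.
\end{Lem}

\begin{proof}
First suppose that every entry of $M$ is a multiple of $2^{-k}$. Let $U$ be a set of $k$ new atoms. For each $w\in W$, divide $\Val(U)$ into blocks $B_{ww'}$ of size $2^kM(w,w')$, one for each $w'\in W$. Since $M$ is symmetric, there is an involution $\sigma$ of $W\times\Val(U)$ that maps $\{w\}\times B_{ww'}$ onto $\{w'\}\times B_{w'w}$ for all $w$ and $w'$. Extend $\sigma$ to larger sets of atoms by leaving the other atoms unchanged. If a rule $r$ uses no atom of $U$ and has profile $(x,y)$, then $\sigma r$ has profile $(Mx,My)$.

So $\sigma K\subseteq C(K)$, and by \ref{P6}, $C(K\cup\sigma K)=C(K)$. The structure $K\cup\sigma K$ is fixed by $\sigma$. Hence by Lemma~\ref{L:rename}, $K\vdash r$ implies $K\vdash\sigma r$. Therefore $K\vdash(x,y)$ implies $K\vdash(Mx,My)$, for every pair. For each provable pair we then have
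\[
(Mp_K)\cdot m(x,y)=p_K\cdot m(Mx,My)\ge0 .
\]
Thus the distribution $Mp_K$ lies in $N(K)$, and so equals $p_K$.

In general let $j$ be a common denominator of the entries of $M$, and take $k$ so large that $\varepsilon=j/2^k\le1$. The matrix $(1-\varepsilon)I+\varepsilon M$ has dyadic entries, and it satisfies the hypothesis by Lemma~\ref{L:cone}(2). So it fixes $p_K$, and hence $M$ does.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ties}]
Let $K$ be regular at $t$, and let $S$ be the set of worlds that have positive probability in some $t$-model. Call a rule of $K$ \emph{idle} iff its antecedent is false throughout $S$, and \emph{live} otherwise. The profile of an idle rule vanishes on $S$. Let $O$ be the set of distributions $q$ on $S$ such that $q\cdot m_r>0$ for every live rule $r$.

Every element of $O$ is a $t$-model, and $O$ is relatively open among the distributions on $S$. By regularity, an average of finitely many $t$-models lies in $O$. Mixing any $t$-model with a little of this average gives an element of $O$. So the rational elements of $O$ are dense in the set of $t$-models.

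\medskip\noindent\emph{Step 1. If $K$ is consistent then $p_K=p^*_K$.}

Write $p=p_K$, and assume $p\neq p^*_K$. Since $p$ is a $t$-model, $H(p)<H(p^*_K)$. Choose a rational $q\in O$ and a number $h$ with $H(p)<h<H(q)$. Let $n$ range over the multiples of a common denominator of the values of $q$. Let $K^n$ be the union of $n$ copies of $K$ on disjoint sets of atoms, so that its worlds form $W^n$. By Lemma~\ref{L:product}, $K^n$ is consistent and its distribution is the product $p^n$.

Let $E$ be the set of sequences in $S^n$ whose empirical distribution has entropy at most $h$. Let $T$ be the set of those whose empirical distribution is $q$. These sets are disjoint. By E4, for large $n$,
\[
|E|\le(n+1)^{|S|}\exp(nh)\le(n+1)^{-|S|}\exp(nH(q))\le|T| .
\]
By the law of large numbers and the continuity of $H$, $p^n(E)\to1$.

Define a matrix $M$ on $W^n$ as follows. For $u\in E$ and $v\in T$ let $M(u,v)=M(v,u)=1/|T|$. For $v\in T$ let $M(v,v)=1-|E|/|T|$. For $u\notin E\cup T$ let $M(u,u)=1$. All other entries are $0$. Then $M$ is symmetric, stochastic, and rational.

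For a function $g$ on $W$ let $g_i(w_1,\dots,w_n)=g(w_i)$. Under the uniform distribution on $T$ every coordinate has distribution $q$. So $Mg_i$ takes the constant value $q\cdot g$ on $E$, and therefore
\begin{equation}\label{eq:limit}
|\,p^n\cdot Mg_i-q\cdot g\,|\le 2\,(1-p^n(E))\max|g| \qquad (1\le i\le n).
\end{equation}

We check the hypothesis of Lemma~\ref{L:symmetry} for $K^n$. Let $r\in K$ have profile $(x,y)$, so that its $i$th copy has profile $(x_i,y_i)$. If $r$ is idle then $x_i$ and $y_i$ vanish on $E\cup T$. So $M$ fixes them, and $(Mx_i,My_i)$ is provable by \ref{P6}(a). If $r$ is live then $q\cdot m_r>0$. By (\ref{eq:limit}) with $g=m_r$, for large $n$ and all $i$ we have $p^n\cdot m(Mx_i,My_i)>0$. So $(Mx_i,My_i)$ is provable by Lemma~\ref{L:single}.

As $K$ is finite, Lemma~\ref{L:symmetry} gives $Mp^n=p^n$ for all large $n$. Hence, for every $g$,
\[
p\cdot g=p^n\cdot g_1=(Mp^n)\cdot g_1=p^n\cdot Mg_1\longrightarrow q\cdot g .
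\]
So $p=q$, which contradicts $H(p)<H(q)$.

\medskip\noindent\emph{Step 2. $K$ is consistent.}

Take a rational $q\in O$. Choose a set $U$ of new atoms and a satisfiable formula $F$ over $V\cup U$ such that the number of worlds of $F$ extending $w$ is proportional to $q(w)$. The structure $\{[F]\}$ is regular at $t$, and is consistent by Lemma~\ref{L:cons}(3). By Step 1 applied to it, its distribution is uniform on $F$, and so has marginal $q$ on $W$. Therefore $\{[F]\}$ proves the live rules of $K$ by Lemma~\ref{L:single}. It proves the idle rules by Lemma~\ref{L:local}(2,3), since their antecedents imply $\neg F$. By Lemma~\ref{L:cons}(2), $K$ is consistent.

\medskip\noindent\emph{Step 3. Every world outside $S$ is impossible in $K$.}

Suppose $X=W\setminus S$ is not empty. No distribution on $X$ satisfies all the idle rules, for otherwise mixing a little of it into an element of $O$ would give a $t$-model with mass outside $S$. So Lemma~\ref{L:margin}(3) applies to the profiles of the idle rules.

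\medskip
By Steps 1 and 2, $N(K)=\{p^*_K\}$. This gives part (2) and, with Lemma~\ref{L:single}, the case of strict inequality in part (1). If $p^*_K(a)=0$ then by E1, $a$ implies the disjunction of the worlds outside $S$. So $K\vdash a\us b$ by Step 3 and Lemma~\ref{L:local}(2,3).
\end{proof}

\section{Proof of Theorem \ref{T:main}}

\begin{Lem}\label{L:sound}
If $1/2<t\le1$ then $\ME_t$ satisfies \ref{P1} to \ref{P10} and has threshold $t$.
\end{Lem}

\begin{proof}
The set of all rules, and the set of rules that a probability function satisfies at $t$, both obey \ref{P1}, \ref{P2}, \ref{P3}, \ref{P5}, and \ref{P9}. For the last two this is because $p(a\wedge b)-t\,p(a)$ is additive over exclusive cases. Since $p^*_\emptyset(f)=|f|$, \ref{P4} holds and the threshold is $t$. For \ref{P10}, let $e$ be a conjunction of $n$ new atoms and let $n\to\infty$.

\ref{P6}(a) is immediate. In \ref{P6}(b), every $t$-model of $K'$ is a $t$-model of $K$, and if $p^*_K$ exists then it is a $t$-model of $K'$. So either $p^*_{K'}=p^*_K$ or neither structure has a model. In \ref{P7}, forgetting the atom $d$ is an entropy-preserving bijection between the $t$-models of the two structures.

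In \ref{P8}, $p^*_{K_2}$ exists and gives $e$ positive probability. If $K_1$ has no $t$-model then neither has $K_1\cup K_2$, and both prove every rule. Otherwise $p^*_{K_1\cup K_2}$ is the product of $p^*_{K_1}$ and $p^*_{K_2}$, by E3. So the two inequalities in question differ by the positive factor $p^*_{K_2}(e)$.
\end{proof}

For the converse, let $C$ satisfy \ref{P1} to \ref{P10} and have threshold $t$.

\begin{Lem}\label{L:closed}
If $K\vdash(x+\varepsilon,y)$ for every rational $\varepsilon>0$ then $K\vdash(x,y)$. Hence $t>1/2$.
\end{Lem}

\begin{proof}
After scaling, $(x,y)$ is the profile of a rule $a\us b$. Let $e$ be a satisfiable formula over new atoms, and let $\delta=|e|$. The rule $a\vee e\us b\vee e$ has examples $(a\wedge b)\vee e$ and counter-examples $a\wedge\neg b\wedge\neg e$. So its profile is $((1-\delta)x+\delta,\,(1-\delta)y)$. This is either $(1,0)$ or a positive multiple of some $(x+\varepsilon,y)$, and hence is provable. Now use \ref{P10}.

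If $t$ were $1/2$ then $\emptyset\vdash(1/2+\varepsilon,1/2)$ for every $\varepsilon>0$, and so $1/2$ would suffice.
\end{proof}

\begin{Lem}\label{L:below}
If $t<1$ then $C=\ME_t$.
\end{Lem}

\begin{proof}
By Lemmas~\ref{L:single} and \ref{L:closed}, a consistent structure $K$ proves exactly the rules that $p_K$ satisfies at $t$. So by Steps 1 and 2 above, $C(K)=\ME_t(K)$ whenever $K$ is regular. If $K$ has no $t$-model then $N(K)$ is empty, so $K$ is inconsistent, and both $C(K)$ and $\ME_t(K)$ contain every rule.

Now let $K$ be any structure that has a $t$-model. Regard the support $S$ of $p^*_K$ as a formula. Then $K\vdash[S]$, because either $K$ is inconsistent or $p_K$ is a $t$-model. By \ref{P6}, $C(K)=C(K\cup\{[S]\})$.

Write $p^*_K$ in the form given by E2. By Carath\'eodory's theorem for cones, the sum $\sum_r\lambda_rm_r$ can be rewritten on $S$, still with non-negative coefficients, so that it uses only a subset $K_1$ of the same rules whose margins are linearly independent on $S$. Let $K_0=K_1\cup\{[S]\}$. By E2, $p^*_{K_0}=p^*_K$.

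By linear independence there is a function $u$ on $S$ with $\sum_{w\in S}u(w)m_r(w)=1$ for all $r\in K_1$. For small $\varepsilon>0$, the function $p^*_K+\varepsilon u$ is positive on $S$. Normalising it gives a $t$-model of $K_0$ that satisfies each rule of $K_1$ strictly. So $K_0$ is regular, and $C(K_0)=\ME_t(K_0)=\ME_t(K)$. In particular $K_0\subseteq K\cup\{[S]\}\subseteq C(K_0)$. By \ref{P6},
\[
C(K)=C(K\cup\{[S]\})=C(K_0)=\ME_t(K).\qedhere
\]
\end{proof}

\begin{Lem}\label{L:one}
If $t=1$ then $C=\ME_1$.
\end{Lem}

\begin{proof}
We first show that $K\vdash(x,y)$ implies that $y$ is null. Assume instead that $y(w)>0$ at a possible world $w$. Then $K$ is consistent. Let $\chi$ be the indicator of $w$. By Lemma~\ref{L:cone}(1) and scaling, $K\vdash(c,\chi)$ for some positive rational constant $c$. Let $K'$ be a copy of $K$ on new atoms, and let $\chi'$ be the copy of $\chi$. Let $n$ be a positive integer. By Lemma~\ref{L:cone}(4), $K\cup K'$ proves both $(c,\chi')$ and $(nc\chi',n\chi\chi')$. So it proves their sum, which is also
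\[
(c,\,n\chi\chi')+(nc\chi',\,\chi').
\]
The second summand has margin $-\chi'$. If it were provable then $\chi'$ would be null in $K\cup K'$ by Lemma~\ref{L:margin}(2), and hence null in $K'$ by Lemma~\ref{L:cone}(4). But $w$ is possible. So by Lemma~\ref{L:cone}(2) the first summand is provable, that is, $K\cup K'\vdash(c/n,\chi\chi')$. This holds for every $n$, so $K\cup K'\vdash(0,\chi\chi')$ by Lemmas~\ref{L:cone}(1) and \ref{L:closed}. As $\chi'$ is not null in $K'$, Lemma~\ref{L:cone}(4) gives $K\vdash(0,\chi)$. This contradicts the possibility of $w$.

Together with Lemma~\ref{L:local}(3), this shows that in any structure a rule is provable iff its counter-examples are impossible. Let $F$ be the conjunction of the formulas $\neg a\vee b$ for $a\us b$ in $K$. Then $K$ and $\{[F]\}$ prove each other's rules, so by \ref{P6} they have the same conclusions. If $F$ is unsatisfiable then $K$ is inconsistent and has no $1$-model, and we are done.

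Otherwise $\{[F]\}$ is consistent by Lemma~\ref{L:cons}(3), so some world of $F$ is possible in it. By Lemma~\ref{L:rename} every world of $F$ is. So by Lemma~\ref{L:cone}(3), a formula is impossible iff it implies $\neg F$. Thus $K\vdash a\us b$ iff $F\wedge a\models b$. This describes $\ME_1(K)$, since at $t=1$ the distribution $p^*_K$ is uniform on $F$.
\end{proof}

Lemmas~\ref{L:sound} to \ref{L:one} prove Theorem~\ref{T:main}.

\section{Proof of Theorems \ref{T:range} and \ref{T:indep}}

\begin{proof}[Proof of Theorem \ref{T:range}]
By Theorem~\ref{T:main}, $C=\ME_t$ and $t>1/2$.

(1) Under $p^*_K$ the facts have probability $1$, and each of the two formulas has probability greater than $1/2$.

(2) The description of $\ME_1$ in the proof of Lemma~\ref{L:one} shows that it is monotonic and conjunctive. If $t<1$, take $n$ atoms, where $1-2^{-n}\ge t$. For each world $w$ over them, $\neg w$ is plausible in $\emptyset$ but not in $\{[w]\}$. The conjunction of all these formulas $\neg w$ is $\bot$, which is not plausible in $\emptyset$.

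(3) If $t\le2/3$ then the 3-lottery is consistent, and its plausible formulas $\neg s_1$, $\neg s_2$, and $s_1\vee s_2$ are jointly unsatisfiable. If $t>2/3$ then the 3-lottery has no $t$-model, and any three formulas of probability at least $t$ are jointly satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:indep}]
For each of the five principles we give a logic that satisfies all the other principles but is not $\ME_s$ for any $s>1/2$. In the first four, $t=2/3$ and a structure with no $t$-model proves every rule. The first three select one $t$-model and prove the rules that it satisfies at $t$. For these the remaining principles are checked as in Lemma~\ref{L:sound}. In place of E3 we use the fact that minimising relative entropy to a product, subject to separate constraints on the marginals, gives the product of the separate minimisers. Below, $a$ and $b$ are distinct atoms and $e$ is a formula over other atoms.

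\emph{Omitting \ref{P7}.} Replace the fair coins by coins of bias $3/4$, and select the model of least relative entropy to the distribution in which every atom is such a coin. Then $\emptyset\vdash\top\us a$.

\emph{Omitting \ref{P8}.} Select the model that minimises $\sum_w p(w)^2$. By convexity this does not depend on $V$. For $\{\top\us a,\ \top\us b\}$ it gives $p(a)=2/3$ and $p(a\wedge b)=5/12$. So $a\us b$ is not proved, contrary to \ref{P8}.

\emph{Omitting \ref{P6}(b).} Select the model $q_K$ of least relative entropy to the normalised pointwise square of $p^*_K$. Squaring commutes with products and with bijections of worlds, so \ref{P7} and \ref{P8} hold. The threshold is $2/3$. For $K=\{\top\us a\}$ we have $p^*_K(a)=2/3$ and $q_K(a)=4/5$. So if $|e|=7/8$ then this logic proves $\top\us a\wedge e$, which $\ME_{2/3}$ does not.

\emph{Omitting \ref{P9}.} Prove the rules that both $p^*_K$ and $q_K$ satisfy. The two distributions have the same support, so \ref{P8} is inherited. Adding rules that both satisfy changes neither, so \ref{P6} holds. The other principles, apart from \ref{P9}, are preserved by intersection, and the threshold is $2/3$. But if $K=\{\top\us a\}$ and $|e|=1/4$, then $p^*_K$ satisfies $\neg a\rhd a\wedge e$ and $q_K$ does not.

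\emph{Omitting \ref{P10}.} Let $t_n\le1$ decrease strictly to $2/3$, and fix a non-principal ultrafilter on the indices. Let $K\vdash r$ iff the set of $n$ with $r\in\ME_{t_n}(K)$ is in the ultrafilter. Each of \ref{P1} to \ref{P9} is a family of Boolean conditions, each on finitely many statements of the form $K\vdash r$, and so is inherited. The threshold is $2/3$. The 3-lottery has a $2/3$-model but no $t_n$-model, so in this logic it proves every rule. This example also proves the claim about regularity.
\end{proof}

\end{document}
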